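\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Sensitivity is complete: every differentially private algorithm is a single noise addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding noise to a query of small sensitivity is the basic recipe of differential privacy, yet many private algorithms do not follow it. In their work on distributed SGD, Agarwal et al.\ extended the recipe to randomized queries through \emph{high probability sensitivity}. We show that this extension captures all of differential privacy. Run an $(\eps,\delta)$-private algorithm twice and split a unit of weight uniformly at random between the two outputs. The resulting query has $\ell_1$ sensitivity $4\eps$ except with probability $2\delta$, and this property characterizes privacy up to constant factors. Consequently, the output distribution of every private algorithm is reproduced exactly by adding i.i.d.\ noise to one query and reporting the largest coordinate. The $\eps$ that the recipe certifies is larger by a factor $O(\log(1/\delta))$, however many outputs there are. For constant privacy the noise can be Binomial, but it cannot be Gaussian.

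We also prove that no noise distribution, in any dimension, improves this factor by more than $O(\log\log(1/\delta))$. For pure privacy and $m$ outputs, the optimal factor is $\Theta(\log m)$.
\end{abstract}

\section{Introduction}

\subsection{Background}

The standard way to make a computation differentially private is to bound how far one person can move its result, and to add noise that hides moves of that size~\cite{dmns}. This recipe is especially valuable in distributed learning. Noise that does not depend on the data can be generated in shares by the clients~\cite{odo} and summed by secure aggregation~\cite{secagg}. The privacy proof then reduces to a norm bound. The cpSGD protocol of Agarwal, Suresh, Yu, Kumar and McMahan~\cite{cpsgd} works this way with Binomial noise, and its successors use other discrete distributions~\cite{ddg,skellam}.

Much of differential privacy looks different. The exponential mechanism~\cite{mt}, report-noisy-max and the sparse vector technique~\cite{dr} each need a separate argument. Some of them add noise internally, but the noisy values must stay hidden and only a function of them is private. This paper asks how much is lost by insisting on the recipe.

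\subsection{Sensitivity of randomized queries}

Clients in cpSGD round their gradients at random, so the query that receives the noise is itself random. To analyze it, \cite{cpsgd} introduced \emph{high probability sensitivity}. It requires that the values of the query on any two neighboring data sets can be coupled so that they are close, except with a small probability. Noise calibrated to this distance gives privacy.

Related conditions appear in the Wasserstein mechanism~\cite{swc}, in privacy amplification by iteration~\cite{fmtt}, as coupled global sensitivity~\cite{bgm}, and in the conversion of approximate to pure privacy~\cite{lwmw}. These works use a coupling as a \emph{sufficient} condition for privacy. We study the converse:

\emph{Is every differentially private algorithm a post-processing of one randomized query of small sensitivity, released with independent additive noise?}

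Taking the algorithm itself as the query does not work. On neighboring data sets, its outputs may differ with probability of order $\eps$ under every coupling, which is far more than $\delta$. The noise would then have to hide a complete change of output.

\subsection{Universality}

Several universality results are known. Every pure private algorithm is an exponential mechanism whose score is its own log-likelihood~\cite{mt}, but this representation is not a noise addition. For a single count, post-processing the geometric mechanism is optimal for every Bayesian user with a monotone loss~\cite{grs}, and the analogous statement fails for histograms~\cite{bn}. For the selection problem, many adaptive rounds of Gaussian noise nearly match the exponential mechanism~\cite{lm}.

The closest earlier result pass through replicability~\cite{gkm,stable}. A private algorithm for a statistical task can be made replicable. Running the replicable algorithm on disjoint samples and releasing a noisy plurality then restores privacy. This route applies to i.i.d.\ data and preserves correctness rather than the output distribution. It roughly squares the sample size. Under cryptographic assumptions, its first step cannot be made efficient in general~\cite{stable}.

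\subsection{Summary of our results}

\textbf{Privacy as sensitivity}: We associate with every algorithm a \emph{two-run query}, which is a uniformly random point on the segment between two independent outputs. The algorithm is $(\eps,\delta)$-private if and only if this query has sensitivity $\eps$ except with probability $\delta$, up to constant factors in both parameters (Theorem~\ref{thm:char}).

\medskip\noindent
\textbf{Universality of noise addition}: Every $(\eps/O(\log(1/\delta)),\delta/2)$-private algorithm is a post-processing of one query plus i.i.d.\ noise calibrated for $(\eps,\delta)$-privacy (Theorem~\ref{thm:univ}).
\begin{itemize}[leftmargin=*]
\item \textbf{Exactness.} The output distribution is unchanged on every data set. No parameter depends on the size of the data set or the number of outputs.
\item \textbf{Efficiency.} The query makes two black-box calls to the algorithm. The noise and the post-processing do not depend on the algorithm. For statistical tasks, the loss can be paid with $O(\log(1/\delta))$ times more samples, in place of the quadratic blow-up above.
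\item \textbf{Binomial noise.} For constant $\eps$, the Binomial mechanism of~\cite{odo,cpsgd} with $O(\log(1/\delta))$ coin flips per coordinate suffices. The Gaussian mechanism, which it was designed to approximate, is not universal.
\end{itemize}

\noindent
\textbf{Lower bounds for every noise distribution}: We allow noise of any dimension, with arbitrary correlations, designed for the problem at hand. Under pure privacy, the best error for selecting among $m$ candidates by a single noise addition is $\Theta(\log^2 m/\eps)$ (Theorem~\ref{thm:pure}). The exponential mechanism has error $O(\log m/\eps)$. Nearly the same lower bound holds for approximate privacy with small $\eps$ and $\delta$ slightly below $1/m$ (Theorem~\ref{thm:approx}). Hence the worst-case price of the recipe is a factor
\[
\Theta(\log m)\quad\text{for pure privacy with $m$ outputs},
\]
and for approximate privacy it lies between
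\[
\Omega\!\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)\quad\text{and}\quad O(\log(1/\delta)).
\]

Section~\ref{sec:dp} defines the recipe formally. Section~\ref{sec:query} introduces the two-run query, and Section~\ref{sec:noise} adds noise to it. Section~\ref{sec:lower} states the lower bounds. All proofs are in the appendices.

\section{Differential privacy}\label{sec:dp}

\subsection{Notation}

For distributions $P,Q$ and $0\le\delta<1$, we write $P\approx_{\eps,\delta}Q$ if every event $E$ satisfies
\[
P(E)\le e^{\eps}Q(E)+\delta\qquad\text{and}\qquad Q(E)\le e^{\eps}P(E)+\delta .
\]
We use the same notation for random variables. Data sets come with an arbitrary symmetric neighbor relation. An algorithm $\A$ is \emph{$(\eps,\delta)$-private} if $\A(D)\approx_{\eps,\delta}\A(D')$ for all neighbors $D,D'$. Outputs lie in a finite set $[m]$, which may be arbitrarily large. We write $e_y$ for the $y$-th standard basis vector of $\R^m$. Logarithms are natural unless a base is shown.

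\subsection{High probability sensitivity}

Let $G$ be $\R^d$ or a countable abelian group, such as $\Z^d$ or $\Z_q^d$. A \emph{query} is a randomized map from data sets to $G$. Let $S\subseteq G$ be a measurable set with $0\in S=-S$.

\begin{definition}[\cite{cpsgd}, stated for general sets]
A query $f$ is \emph{$(S,\delta)$-sensitive} if, for all neighbors $D,D'$, there is a coupling $(X,X')$ of $f(D)$ and $f(D')$ with $\Pr(X-X'\in S)\ge1-\delta$. When $S=\{v:\|v\|_1\le\Delta\}$, we say that $f$ is \emph{$(\Delta,\delta)$-sensitive}.
\end{definition}

\begin{definition}[Noise scheme]\label{def:scheme}
An \emph{$(\eps,\delta)$ noise scheme} consists of a query $f$, an independent noise variable $Z$ on $G$, and a possibly randomized decoder $g:G\to[m]$. The noise has a density with respect to Lebesgue or counting measure. For some set $S$,
\begin{enumerate}[label=(\roman*)]
\item $f$ is $(S,\delta)$-sensitive, and
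\item $Z+v\approx_{\eps,\delta}Z$ for every $v\in S$.
\end{enumerate}
The output of the scheme on $D$ is $g(f(D)+Z)$.
\end{definition}

Conditioning on the coupling shows that the whole vector $f(D)+Z$ is $(\eps,2\delta)$-private. This is Lemma~2 of~\cite{cpsgd}. Definition~\ref{def:scheme} includes the Laplace, Gaussian and Binomial mechanisms, correlated noise calibrated to any norm, and noise modulo $q$. Any of these may be combined with random rounding, rotation or sketching.

\section{The two-run query}\label{sec:query}

Fix an algorithm $\A$. On a data set $D$, let $Y$ and $Y'$ be the outputs of two independent runs of $\A(D)$. Independently, draw $U$ uniformly from $[0,1]$ and $J$ uniformly from $\{0,\dots,k\}$. The \emph{two-run query} and its integer version are
\begin{equation}\label{eq:query}
f_{\A}(D)=U e_Y+(1-U)e_{Y'},\qquad\qquad f_{\A,k}(D)=J e_Y+(k-J)e_{Y'} .
\end{equation}

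\begin{theorem}\label{thm:char}
For every algorithm $\A$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\A$ is $(\eps,\delta)$-private, then $f_{\A}$ is $(4\eps,2\delta)$-sensitive. If also $(k+1)\eps\le1$, then $f_{\A,k}$ is $(4,2\delta)$-sensitive.
\item If $f_{\A}$ is $(\Delta,\delta)$-sensitive with $\Delta\le1/2$, then $\A$ is $(2\Delta,2\delta)$-private.
\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:char}. When the data set changes, an output has to be exchanged for another with probability of order $\eps$. The coupling makes this exchange only when the output carries weight less than $\eps$. Otherwise it keeps the output and moves its weight by at most $\eps$. The coupling depends on the pair of data sets, which the definition of~\cite{cpsgd} permits. It is used only in the analysis and never has to be sampled.

The query can also be viewed as a quantizer. The vector $f_{\A,k}(D)/k$ is an unbiased estimate of the output distribution of $\A(D)$, and takes about $2\log_2m+\log_2k$ bits to describe. For $k\approx1/\eps$ its sensitivity is $O(\eps)$, the same bound that holds for the unquantized distribution.

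\section{Noise addition}\label{sec:noise}

In this section the decoder reports the index of the largest coordinate, with ties broken uniformly at random.

\begin{theorem}\label{thm:univ}
Let $0<\eps\le1$ and $0<\delta,\beta<1$.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Truncated Laplace noise.)} Suppose $\A$ is $(\eps_0,\delta/2)$-private with
\[
\eps_0\le\frac{\eps}{16\log(3/\delta)} .
\]
Let the coordinates of $Z$ be i.i.d.\ with density proportional to $\exp(-4|z|\log(3/\delta))$ on $(-1/4,1/4)$. Then $f_{\A}$ and $Z$ form an $(\eps,\delta)$ noise scheme. Its output has exactly the distribution of $\A(D)$ for every $D$.
\item \textup{(Binomial noise.)} Let $N=\lceil256\log(8/\delta)/\eps^2\rceil$, and suppose $\A$ is $(1/(2N+2),\delta/2)$-private. The same conclusion holds for the query $f_{\A,2N+1}$ with i.i.d.\ $\Bin(N,1/2)$ noise.
\item \textup{(Laplace noise.)} Suppose $\A$ is $(\eps_0,0)$-private with $\eps_0\le\eps/(16\log(m/\beta))$. Then $f_{\A}$ and i.i.d.\ Laplace noise of scale $1/(4\log(m/\beta))$ form an $(\eps,0)$ noise scheme. Its output is within total variation distance $\beta$ of $\A(D)$ for every $D$.
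\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:univ}. Truncated Laplace noise~\cite{geng} and the use of thresholds to release histograms over large domains~\cite{kkmn} are standard. The new ingredient is the query. Although it has $m$ coordinates, at most two are nonzero. In parts (a) and (b), only the noise on those two affects the output.

For statistical tasks, the loss in $\eps$ can be traded for samples. Here data sets are tuples of records, and neighbors differ in one record.

\begin{corollary}\label{cor:stat}
Let $\A$ be a $(1,\delta/2)$-private algorithm on $n$ records. There is a $(1,\delta)$ noise scheme with Binomial noise on $O(n\log(8/\delta))$ records whose query calls $\A$ twice. On i.i.d.\ records from any distribution, the scheme has the same output distribution as $\A$.
\end{corollary}

The bounded support of the Binomial distribution matters here. Consider data sets that are multisets over $[m]$, with neighbors obtained by adding or removing a record. A thresholded histogram~\cite{kkmn} is $(\eps_0,\delta)$-private and outputs $y$ with high probability on $n$ copies of $y$. Here $n=O(\log(1/\delta)/\eps_0)$ does not depend on $m$. A standard packing argument (cf.~\cite{bs}) shows that Gaussian noise cannot imitate this algorithm.

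\begin{proposition}\label{prop:gauss}
Let $f$ be $(S,1/(4n))$-sensitive, where $S$ is the Euclidean ball of radius $\mu\sigma$, and let $Z\sim\mathcal N(0,\sigma^2I)$. Suppose that for every $y\in[m]$, on $n$ copies of $y$, we have $g(f(D)+Z)=y$ with probability at least $3/4$. Then $\Phi(-n\mu)\le1/m$, where $\Phi$ is the standard normal distribution function.
\end{proposition}

Thus the ratio $\mu$ of sensitivity to noise must grow without bound as $m\to\infty$.

\section{Lower bounds for private selection}\label{sec:lower}

We show that the losses in Theorem~\ref{thm:univ} are needed even to match the accuracy of an algorithm, without matching its distribution. In the \emph{selection problem}, a data set is a vector of scores $\theta\in\Z_{\ge0}^m$. Two vectors are neighbors if $\|\theta-\theta'\|_\infty\le1$. For $\alpha>0$, an algorithm is \emph{$\alpha$-accurate} if on every $\theta$ its output $\hat y$ satisfies
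\[
\Pr\Big(\theta_{\hat y}\ge\max_y\theta_y-\alpha\Big)\ge3/4 .
\]

\subsection{Exponential mechanism}

The exponential mechanism~\cite{mt} outputs $y$ with probability proportional to $e^{\eps_0\theta_y/2}$. It is $(\eps_0,0)$-private, and its error is at most $2\log(8m)/\eps_0$ with probability $7/8$. By parts (c) and (a) of Theorem~\ref{thm:univ}, there are $(\eps,0)$ and $(\eps,\delta)$ noise schemes with, respectively,
\begin{equation}\label{eq:selupper}
\alpha=\frac{32\log^2(8m)}{\eps}\qquad\text{and}\qquad\alpha=\frac{32\log(8m)\log(3/\delta)}{\eps}.
\end{equation}
Below, $m_0$ and $c_0\in(0,1]$ are absolute constants.

\subsection{Pure privacy}

\begin{theorem}[Appendix~\ref{app:pure}]\label{thm:pure}
Let $m\ge m_0$ and $0<\eps\le1$. Every $\alpha$-accurate $(\eps,0)$ noise scheme has
\[
\alpha\ge c_0\,\frac{\log^2m}{\eps}.
\]
\end{theorem}

The proof uses a property that noise schemes have and general private algorithms lack. The mutual information between the noisy vector and any hidden variable is a Lipschitz function of the data set. Similar continuity of entropy was used by Polyanskiy and Wu~\cite{pw} for interference channels. We combine it with a max-stable prior, under which a small shift of the scores has the same effect as doubling the number of independent sources.

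\subsection{Approximate privacy}

\begin{theorem}[Appendix~\ref{app:approx}]\label{thm:approx}
Let $m\ge m_0$, $0<\eps\le1/\log^3m$ and $\delta\le\eps^2/m$. Every $\alpha$-accurate $(\eps,\delta)$ noise scheme has
\[
\alpha\ge c_0\,\frac{\log^2m}{\eps\log\log m}.
\]
\end{theorem}

When $\delta>0$, mutual information need not be Lipschitz, so the argument is different. We show that the query must keep track of many groups of candidates at once, because any one group can take the lead after a small change of the data. Translation invariance of the noise turns this into many simultaneous separations in a Hilbert space. A query of small sensitivity cannot maintain all of them.

\begin{corollary}\label{cor:tight}
Let $m\ge m_0$. Suppose that every $(\eps/\kappa,0)$-private algorithm with $m$ outputs is simulated by some $(\eps,\delta)$ noise scheme, within total variation distance $1/8$ on every data set.
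\begin{enumerate}[label=(\alph*)]
\item If $\eps\le1$ and $\delta=0$, then $\kappa=\Omega(\log m)$.
\item If $\eps=1/\log^3m$ and $\delta=\eps^2/m$, then $\kappa=\Omega(\log(1/\delta)/\log\log(1/\delta))$.
\end{enumerate}
\end{corollary}

Indeed, simulating the exponential mechanism gives a scheme with $\alpha=2\kappa\log(8m)/\eps$, and in case (b) we have $\log(1/\delta)=\Theta(\log m)$. The lower bounds also hold for the usual neighbor relation on records.

\begin{proposition}[Appendix~\ref{app:lift}]\label{prop:lift}
For all $m\ge m_0$ and $0<\eps\le1$, there are an integer $n$ and score functions $u_1,\dots,u_m:\{0,1\}^n\to\R$ with the following properties. Flipping one bit changes each score by at most $1$. Theorems~\ref{thm:pure} and~\ref{thm:approx} hold for selection with these scores, where neighbors differ in one bit.
\end{proposition}

\section{Discussion}

High probability sensitivity was introduced to handle rounding, and it turns out to characterize differential privacy. Theorem~\ref{thm:univ} concerns what the recipe can express. It does not improve the privacy of the algorithm it is applied to. Also, the two-run query is not a sum over clients, so the theorem does not give a secure aggregation protocol for an arbitrary algorithm. Such a limitation is expected, given the lower bounds for one-round protocols that tolerate collusion~\cite{cu}.

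Our results leave two gaps for approximate privacy. The upper and lower bounds differ by a factor $\log\log(1/\delta)$. In addition, Theorem~\ref{thm:approx} assumes that $\eps$ is small, so it does not show that the Binomial scheme is optimal for constant $\eps$.

\appendix

\section{The two-run query - Proof of Theorem~\ref{thm:char}}\label{app:char}

We start with a known decomposition~\cite{kov} and include its proof.

\begin{lemma}\label{lem:decomp}
If $P\approx_{\eps,\delta}Q$, then there are $\delta'\le\delta$ and distributions $P',P'',Q',Q''$ with
\[
P=(1-\delta')P'+\delta'P'',\qquad Q=(1-\delta')Q'+\delta'Q'',\qquad P'\approx_{\eps,0}Q' .
\]
\end{lemma}

\begin{proof}
Let $p,q$ be densities, and put $p_1=\min(p,e^\eps q)$ and $q_1=\min(q,e^\eps p)$. Both have mass at least $1-\delta$, and they are pointwise within a factor $e^\eps$ of each other. Assume that $p_1$ has the larger mass. Replace it by the convex combination of $p_1$ and $\min(p_1,q_1)$ whose mass equals that of $q_1$. The result is still at most $p$ and within a factor $e^\eps$ of $q_1$. Normalizing the two functions gives $P'$ and $Q'$.
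\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:slice}
Let $P\approx_{\eps,\delta}Q$ be distributions on $[m]$. There is a coupling of $(Y,U)\sim P\times\Unif[0,1]$ and $(\tilde Y,\tilde U)\sim Q\times\Unif[0,1]$ under which, with probability at least $1-\delta$, one of the following holds:
\[
\text{\textup{(I)}}\ \ Y=\tilde Y\ \text{ and }\ |U-\tilde U|\le\eps;\qquad\qquad
\text{\textup{(II)}}\ \ U<\eps\ \text{ and }\ \tilde U<\eps .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decomp} we may assume $\delta=0$. Let $R_P=\{(y,s):0<s\le P(y)\}$ be the region under the graph of $P$, which has measure one. If $(y,s)$ is uniform on $R_P$, then $(y,\,1-s/P(y))$ has distribution $P\times\Unif[0,1]$. Generate $(Y,U)$ in this way, and generate $(\tilde Y,\tilde U)$ from $R_Q$ in the same way.

Couple the two uniform points maximally. Then either they are equal, or one lies in $R_P\setminus R_Q$ and the other in $R_Q\setminus R_P$. If both equal $(y,s)$, then $s\le\min(P(y),Q(y))$, so
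\[
|U-\tilde U|=s\left|\frac1{P(y)}-\frac1{Q(y)}\right|\le1-\frac{\min(P(y),Q(y))}{\max(P(y),Q(y))}\le1-e^{-\eps}\le\eps .
\]
This is (I). Otherwise the first point has $s>Q(y)\ge e^{-\eps}P(y)$, so $U<1-e^{-\eps}\le\eps$. The same argument gives $\tilde U<\eps$, which is (II).
\end{proof}

\noindent\textbf{Privacy implies sensitivity.}
Let $P$ and $Q$ be the output distributions of $\A$ on two neighbors. Consider the distribution of $Ue_Y+(1-U)e_{Y'}$ when $(Y,Y')$ is drawn from $P\times P$, from $Q\times P$, and from $Q\times Q$.

To couple the first two distributions, use one independent $Y'\sim P$ for both and apply Lemma~\ref{lem:slice} to $(Y,U)$. The two vectors differ by
\[
Ue_Y-\tilde Ue_{\tilde Y}+(\tilde U-U)e_{Y'} .
\]
In case (I), the $\ell_1$ norm of this difference is at most $2|U-\tilde U|\le2\eps$. In case (II), it is at most $U+\tilde U+|U-\tilde U|=2\max(U,\tilde U)\le2\eps$.

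Since $1-U$ is also uniform, the same argument with the two runs exchanged couples the second and third distributions. Gluing the two couplings along the second distribution gives distance at most $4\eps$ with probability at least $1-2\delta$.

For $f_{\A,k}$, take $J=\lfloor(k+1)U\rfloor$ and $\tilde J=\lfloor(k+1)\tilde U\rfloor$. As $(k+1)\eps\le1$, case (I) gives $|J-\tilde J|\le1$ and case (II) gives $J=\tilde J=0$. So the first step changes the vector by at most $2$ in $\ell_1$. The second step is the same, because $k-J$ is also uniform.

\medskip\noindent\textbf{Sensitivity implies privacy.}
Fix $E\subseteq[m]$. Let $W$ and $W'$ be the total weights that the coupled vectors place on $E$, so that $\E W=P(E)$ and $\E W'=Q(E)$. Both vectors are probability vectors. Hence $|W-W'|\le\Delta/2$ unless the coupling fails, and
\[
W\le W'+\tfrac{\Delta}{2}\,\mathbf 1\{W>0\}+\mathbf 1\{\text{the coupling fails}\}.
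\]
The event $W>0$ requires one of the two runs to land in $E$, so it has probability at most $2P(E)$. Taking expectations gives $(1-\Delta)P(E)\le Q(E)+\delta$. For $\Delta\le1/2$ we have $1/(1-\Delta)\le\min(e^{2\Delta},2)$, which proves (b). \qed

\section{Noise addition - Proofs for Section~\ref{sec:noise}}\label{app:univ}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We first identify the output distribution and then check Definition~\ref{def:scheme}.

\medskip\noindent\textbf{Output distribution.}
In (a), some coordinate of the query is at least $1/2$, so its noisy value exceeds $1/4$. Every coordinate outside $\{Y,Y'\}$ has noisy value below $1/4$. In (b), some coordinate is at least $N+1$, and every coordinate outside $\{Y,Y'\}$ has noisy value at most $N$. In both cases the decoder therefore returns $Y$ or $Y'$.

Given $Y=y$ and $Y'=y'$ with $y\ne y'$, the distribution of the noisy vector is invariant under exchanging coordinates $y$ and $y'$. So each is returned with probability $1/2$, and the output is distributed as $\A(D)$.

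In (c), each noise coordinate leaves $(-1/4,1/4)$ with probability $\beta/m$. Conditioned on none doing so, the noise is still i.i.d.\ and independent of the query, and the same argument applies.

\medskip\noindent\textbf{Laplace noise.}
In (c), let $\eta=4\log(m/\beta)$ and $S=\{v:\|v\|_1\le\eps/\eta\}$. Since $4\eps_0\le\eps/\eta$, Theorem~\ref{thm:char} gives condition (i). The log-density of $Z$ is $\eta$-Lipschitz in $\ell_1$, which gives (ii).

\medskip\noindent\textbf{Truncated Laplace noise.}
In (a), define $S$ in the same way with $\eta=4\log(3/\delta)$. Condition (i) again follows from Theorem~\ref{thm:char}. Let $v\in S$ and $C=(-1/4,1/4)^m$. At points $z$ with $z\in C$ and $z-v\in C$, the densities of $Z$ and $Z+v$ are within a factor $e^\eps$. Within distance $\eps/\eta$ of an endpoint, the density of one coordinate is at most $\eta e^{\eps}(\delta/3)/(2(1-\delta/3))$. Hence
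\[
\Pr(Z-v\notin C)\le\|v\|_1\cdot\frac{\eta e^{\eps}\delta/3}{2(1-\delta/3)}\le\frac{e\delta}{4}<\delta .
\]
So $\Pr(Z\in E)\le e^\eps\Pr(Z+v\in E)+\delta$ for every event $E$. Applying this to $-v$ and translating gives the reverse inequality.

\medskip\noindent\textbf{Binomial noise.}
In (b), let $S=\{v\in\Z^m:\|v\|_1\le4\}$. Theorem~\ref{thm:char} with $k=2N+1$ gives (i). Put $L=\log(8/\delta)>2$ and $t=\sqrt{NL/2}\ge22$. A vector $v\in S$ has at most four nonzero coordinates. By Hoeffding's inequality, the noise on all of them is within $t$ of $N/2$, except with probability at most $8e^{-L}=\delta$. Let
\[
x=\frac{2(t+4)}{N}\le2.4\sqrt{\frac{L}{2N}}\le\frac\eps9 .
\]
Suppose $z$ and $z+1$ are both within $t+4$ of $N/2$. The ratio of their Binomial probabilities is $(N-z)/(z+1)$. Its logarithm has absolute value at most $\log\frac{1+x}{1-x}\le\frac{2x}{1-x}\le\eps/4$. A shift by $v$ consists of at most four such steps, which gives (ii).
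\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $N=\lceil256\log(8/\delta)\rceil$ and $q=1/(4N+4)$. Given $n/q$ records, let $\A'$ run $\A$ on $n$ of them, sampled without replacement. Sampling a fraction $q$ of the records in this way turns $(\eps,\delta)$-privacy into $(\log(1+q(e^\eps-1)),q\delta)$-privacy~\cite{bbg}. So $\A'$ is $(2q,\delta/2)$-private. On i.i.d.\ records it has the output distribution of $\A$. Apply Theorem~\ref{thm:univ}(b) to $\A'$ with $\eps=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $X_0$ be the query on the empty data set, and $X_y$ the query on $n$ copies of $y$. Gluing $n$ couplings, the event $F=\{\|X_0-X_y\|_2\le n\mu\sigma\}$ has probability at least $3/4$. Write $Q_x(y)=\Pr(g(x+Z)=y)$ and $h(a)=\Phi(\Phi^{-1}(a)-n\mu)$. The function $h$ is convex and increasing, with $h(0)=0$. The Neyman--Pearson lemma gives $Q_{X_0}(y)\ge h(Q_{X_y}(y)\mathbf 1_F)$. By Jensen's inequality, $\E Q_{X_0}(y)\ge h(1/2)=\Phi(-n\mu)$. Summing over $y$ proves the claim.
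\end{proof}

\section{Pure privacy - Proof of Theorem~\ref{thm:pure}}\label{app:pure}

The following setup is used for both lower bounds. Fix an $\alpha$-accurate noise scheme, and let $p$ be the density of its noise. Write $rS$ for the set of sums of $r$ elements of $S$. If $\|\theta-\theta'\|_\infty\le r$, then $\theta$ and $\theta'$ are joined by a path of at most $r$ neighbor steps. Gluing the couplings along this path gives
\begin{equation}\label{eq:glue}
\Pr\big(f(\theta)-f(\theta')\in rS\big)\ge1-r\delta .
\end{equation}
Set
\[
b=\lfloor\tfrac13\log_2m\rfloor,\qquad\qquad c=\lceil\alpha/b\rceil .
\]
We use accuracy only through the following consequence:
\begin{equation}\label{eq:acc}
\text{if }\max_y\theta_y>2bc,\quad\text{then}\quad\Pr(\theta_{\hat y}>bc)\ge3/4 .
\end{equation}
Terms $o(1)$ tend to zero as $m\to\infty$, uniformly in all other parameters.

A \emph{Gumbel vector} $\Gamma\in\R^m$ has independent coordinates with $\Pr(\Gamma_y\le x)=\exp(-2^{-x/c})$. Equivalently, $2^{-\Gamma_y/c}$ is a standard exponential variable. Since $m\ge8^b$,
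\begin{equation}\label{eq:gumbel}
\Pr(\Gamma_y>bc)\le2^{-b},\qquad\qquad\Pr\big(\max_y\Gamma_y\le2bc\big)=\exp(-m4^{-b})=o(1).
\end{equation}
We turn a real vector into scores by $[\Gamma]=\max(\lceil\Gamma\rceil,0)$, taken coordinatewise. We write $\vee$ for the coordinatewise maximum.

For the rest of this appendix, $\delta=0$. Let $V(\theta)=f(\theta)+Z$.

\begin{lemma}\label{lem:info}
Let $W,\theta,\theta'$ be jointly distributed discrete random variables. Suppose that $W$ has finite entropy and $\|\theta-\theta'\|_\infty\le c$ almost surely. Then
\[
\big|I(W;V(\theta))-I(W;V(\theta'))\big|\le4\eps c .
\]
\end{lemma}

\begin{proof}
Given $(W,\theta,\theta')$, draw $(X,X')$ from the coupling in~\eqref{eq:glue}, so that $X-X'\in cS$. Let $Z$ be independent of all these variables. The densities of $X+Z$ and $X'+Z$ given $W=w$ are
\[
p_w(z)=\E\,p(z-\tilde X),\qquad\qquad p'_w(z)=\E\,p(z-\tilde X'),
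\]
where $(\tilde X,\tilde X')$ is a fresh copy of $(X,X')$ conditioned on $W=w$.

The points $X+Z-\tilde X$ and $X'+Z-\tilde X'$ differ by an element of $2cS$. For each $v\in2cS$, condition (ii) shows that $p(z+v)$ and $p(z)$ are within a factor $e^{2\eps c}$ for almost every $z$. Since $Z$ has a density and is independent of the other variables, Fubini's theorem gives
\[
\big|\log p_W(X+Z)-\log p'_W(X'+Z)\big|\le2\eps c\qquad\text{almost surely.}
\]
The same argument applies to the unconditional densities $\bar p$ and $\bar p'$. So the random variables $\log\frac{p_W}{\bar p}(X+Z)$ and $\log\frac{p'_W}{\bar p'}(X'+Z)$ differ by at most $4\eps c$. Their expectations are the two mutual informations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $A,B,C$ be independent copies of $[\Gamma]$. They have finite entropy. We bound
\[
I^*=I\big(A;V(A\vee B)\big)
\]
from above using privacy, and from below using accuracy.

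\medskip\noindent\textbf{Upper bound.}
The maximum of two independent Gumbel vectors, minus $c$, is again a Gumbel vector. Therefore
\[
A^*=\max\big((A\vee B)-c,\,0\big)\qquad\text{and}\qquad C^*=\max\big((B\vee C)-c,\,0\big)
\]
have the same distribution as $A$. Let $\theta=A\vee B\vee C$. Both $A^*\vee C$ and $A\vee C^*$ are within $\ell_\infty$ distance $c$ of $\theta$. Lemma~\ref{lem:info} gives
\begin{align*}
I(A,B;V(\theta))&\le I(A,B;V(A^*\vee C))+4\eps c=I^*+4\eps c,\\
I(A;V(\theta))&\ge I(A;V(A\vee C^*))-4\eps c=I^*-4\eps c .
\end{align*}
The first equality holds because $V(A^*\vee C)$ depends on $(A,B)$ only through $A^*$. Since $A$ and $B$ are independent and enter $\theta$ symmetrically,
\[
I(A,B;V(\theta))\ge I(A;V(\theta))+I(B;V(\theta))=2I(A;V(\theta)).
\]
Combining the three inequalities gives $I^*\le12\eps c$.

\medskip\noindent\textbf{Lower bound.}
Let $\hat y$ be the output on $A\vee B$. By~\eqref{eq:acc} and~\eqref{eq:gumbel}, we have $(A\vee B)_{\hat y}>bc$ with probability at least $3/4-o(1)$. By symmetry, the event $A_{\hat y}>bc$ has probability at least $1/3$ for large $m$. If $A$ and $\hat y$ were independent, this event would have probability at most $2^{-b}$. Data processing for the Kullback--Leibler divergence gives
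\[
I^*\ge I(A;\hat y)\ge\tfrac13\log(2^{b})-\log2 .
\]

Hence $12\eps(\alpha/b+1)\ge(b/3-1)\log2$. For $\eps\le1$ and large $m$, this gives $\alpha=\Omega(b^2/\eps)$.
\end{proof}

\section{Approximate privacy - Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We use the regularization of Lasry and Lions~\cite{ll} in the following form.

\begin{lemma}\label{lem:smooth}
Let $h$ be a $1$-Lipschitz function on a subset of a real Hilbert space $\mathcal H$. There is a differentiable $\varphi:\mathcal H\to\R$ with $|\varphi-h|\le1/8$ on that subset, such that for all $u,v\in\mathcal H$,
\[
\|\nabla\varphi(u)\|\le1,\qquad\qquad|\varphi(u+v)-\varphi(u)-\langle\nabla\varphi(u),v\rangle|\le4\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Extend $h$ to a $1$-Lipschitz function on $\mathcal H$, and put
\[
h_1(z)=\inf_w\big(h(w)+2\|z-w\|^2\big),\qquad\varphi(u)=\sup_z\big(h_1(z)-4\|z-u\|^2\big).
\]
Both functions are $1$-Lipschitz. They satisfy $h-1/8\le h_1\le h$ and $h_1\le\varphi\le h_1+1/16$.

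The function $\varphi(u)+4\|u\|^2$ is a supremum of affine functions, so it is convex. Similarly, $h_2(z)=h_1(z)-2\|z\|^2$ is concave. Then
\[
\varphi(u)-4\|u\|^2=\sup_z\big(h_2(z)-2\|z-2u\|^2\big)
\]
is concave, because the expression inside is jointly concave in $(z,u)$. Taking a subgradient of the convex function and a supergradient of the concave one at $u$, we obtain vectors $g_1,g_2$ such that for all $v$,
\[
\langle g_1,v\rangle-4\|v\|^2\le\varphi(u+v)-\varphi(u)\le\langle g_2,v\rangle+4\|v\|^2 .
\]
Letting $v\to0$ shows that $g_1=g_2=\nabla\varphi(u)$.
\end{proof}

We keep the setup of Appendix~\ref{app:pure}. Suppose for a contradiction that $m$ is large and $\alpha\le b^2/(40\eps\log b)$. Then $\eps c\le b/(20\log b)$. Define
\[
K=b^5,\qquad\qquad s=c\lceil6\log_2b\rceil,\qquad\qquad T=4bc .
\]
For large $m$ we have $s<T$. Using $\delta\le\eps^2/m$, we also have
\begin{equation}\label{eq:params}
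K2^{-s/c}\le1/b,\qquad\eps s\le b/2,\qquad\eps T\le b^2,\qquad s\delta\le b\,8^{-b}.
\end{equation}

\noindent\textbf{The data sets.}
Let $\Gamma^1,\dots,\Gamma^K$ be independent Gumbel vectors, and let $H_j=\{y:\Gamma^j_y>bc\}$. For $t\in\Z_{\ge0}^K$, put
\[
\theta(t)=\Big[\max_{j\le K}\,(\Gamma^j-t_j)\Big].
\]
Then $\|\theta(t)-\theta(t')\|_\infty\le\|t-t'\|_\infty$. Let $X_t$ denote the value of the query on $\theta(t)$. For $x\in G$, define
\[
\Lambda_j(x)=\sup_{v\in sS}\ \Pr\big(g(x+v+Z)\in H_j\big),
\]
where the probability is over the noise and the decoder only. Thus $\Lambda_j(x)$ measures whether a short shift of $x$ can steer the output into $H_j$.

\begin{claim}\label{cl:ends}
Fix $t\in\{s,\dots,T\}^K$. If $t_j=s$, then $\E\Lambda_j(X_t)\ge3/4-o(1)$. If $t_j=T$, then $\E\Lambda_j(X_t)=o(1)$.
\end{claim}

\begin{proof}
Suppose $t_j=s$. Let $t^*$ be $t$ with its $j$-th entry set to $0$, and let $\hat y$ be the output on $\theta(t^*)$. By~\eqref{eq:glue},
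\[
\E\Lambda_j(X_t)\ge\Pr(\hat y\in H_j)-s\delta .
\]
By~\eqref{eq:acc} and~\eqref{eq:gumbel}, we have $\theta(t^*)_{\hat y}>bc$ with probability at least $3/4-o(1)$.

The minimum of independent exponential variables is independent of the index that attains it. So the indices attaining $\max_i(\Gamma^i_y-t^*_i)$, for $y\in[m]$, are independent of $\theta(t^*)$ and hence of $\hat y$. Each index equals $j$ with probability at least $1/(1+K2^{-s/c})\ge1-1/b$. If the index at $\hat y$ is $j$ and $\theta(t^*)_{\hat y}>bc$, then $\hat y\in H_j$. This proves the first statement.

Now suppose $t_j=T$. Since $m<8^{b+1}$, all coordinates of $\Gamma^j$ are at most $T$, except with probability at most $m2^{-4b}=o(1)$. In that case, $\theta(t)$ equals the data set $\theta^-$ obtained by omitting $j$ from the maximum. Let $X^-$ be the query on $\theta^-$. It is independent of $H_j$. Applying condition (ii) $s$ times gives, for every $x$,
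\[
\Lambda_j(x)\le e^{\eps s}\big(\Pr(g(x+Z)\in H_j)+s\delta\big).
\]
By~\eqref{eq:gumbel} and~\eqref{eq:params}, $\E\Lambda_j(X^-)\le e^{b/2}(2^{-b}+b\,8^{-b})=o(1)$. Since $0\le\Lambda_j\le1$, the second statement follows.
\end{proof}

\noindent\textbf{Passing to Hilbert space.}
Let $\psi(x)=\sqrt{p(\cdot-x)}\in L^2(G)$. The total variation distance between $x+v+Z$ and $x'+v+Z$ does not depend on $v$. This is where we use that the noise is additive. It follows that
\[
|\Lambda_j(x)-\Lambda_j(x')|\le d_{\mathrm{TV}}(x+Z,\,x'+Z)\le\|\psi(x)-\psi(x')\| .
\]
So $\Lambda_j$ is a $1$-Lipschitz function of $\psi(x)$. Let $\varphi_j$ be its approximation from Lemma~\ref{lem:smooth}. It depends on the Gumbel vectors only through $H_j$.

If $x-x'\in S$, then Lemma~\ref{lem:decomp} and the joint convexity of squared Hellinger distance give
\[
\|\psi(x)-\psi(x')\|^2\le(e^{\eps/2}-1)^2+2\delta\le\eps^2+2\delta .
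\]
The left side is at most $2$ for all $x,x'$. Hence the coupled values $X,X'$ of the query on any two neighbors satisfy
\begin{equation}\label{eq:hell}
\E\|\psi(X)-\psi(X')\|^2\le\eps^2+4\delta\le2\eps^2 .
\end{equation}

\noindent\textbf{A random step.}
We now compare long moves in one coordinate of $t$ with a short random move in all coordinates, as in metric cotype inequalities~\cite{mn}. Draw $t$ uniformly from $\{s,\dots,T\}^K$ and $\xi$ uniformly from $\{-1,1\}^K$, independently of each other and of the Gumbel vectors. Let $t'$ be $t-\xi$ with each entry clipped to $[s,T]$. Then $t'$ is also uniform.

Draw $X$ from $f(\theta(t))$, and then draw $X'$ from its coupling with $f(\theta(t'))$. The signs $\xi$ are independent of $(\Gamma^1,\dots,\Gamma^K,t,X)$. Consider
\[
\Sigma=\E\sum_{j=1}^K\xi_j\Big(\varphi_j(\psi(X'))-\varphi_j(\psi(X))\Big).
\]

We first bound $\Sigma$ from below. The terms $\xi_j\varphi_j(\psi(X))$ have mean zero. Let $F_j(r)$ be the mean of $\varphi_j(\psi(X_t))$ when $t_j=r$ and the other entries of $t$ are uniform. The entries $t'_i$ for $i\ne j$ are uniform and independent of $(t_j,\xi_j)$. As $t_j$ runs over $s,\dots,T$, the entry $t'_j$ runs over $s,s,s+1,\dots,T-1$ if $\xi_j=1$, and over $s+1,\dots,T-1,T,T$ if $\xi_j=-1$. The interior terms cancel, so Claim~\ref{cl:ends} gives
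\[
\E\big[\xi_j\varphi_j(\psi(X'))\big]=\frac{F_j(s)-F_j(T)}{T-s+1}\ge\frac{3/4-2\cdot(1/8)-o(1)}{T}\ge\frac1{4T}.
\]
Hence $\Sigma\ge K/(4T)$.

For the upper bound, independence of the signs gives $\E\|\sum_j\xi_j\nabla\varphi_j(\psi(X))\|^2\le K$. By Lemma~\ref{lem:smooth}, the Cauchy--Schwarz inequality and~\eqref{eq:hell},
\begin{align*}
\Sigma&\le\E\Big\langle\sum_j\xi_j\nabla\varphi_j(\psi(X)),\ \psi(X')-\psi(X)\Big\rangle+4K\,\E\|\psi(X')-\psi(X)\|^2\\
&\le\sqrt{2K}\,\eps+8K\eps^2 .
\end{align*}
Combining the two bounds with $\eps T\le b^2$ and $\eps\le1/\log^3m$,
\[
\frac14\le\eps T\Big(\sqrt{2/K}+8\eps\Big)\le\sqrt{\frac2b}+\frac{8b^2}{\log^3m}=o(1).
\]
This is a contradiction for large $m$. Therefore $\alpha>b^2/(40\eps\log b)$, which proves Theorem~\ref{thm:approx}. \qed

\section{Binary records - Proof of Proposition~\ref{prop:lift}}\label{app:lift}

Let $M=\lceil4\log^2m/\eps\rceil$, and consider the neighbor graph on $\{0,\dots,M\}^m$. Let $n$ be its number of edges, and identify $\{0,1\}^n$ with the sets of edges. Call an edge set a \emph{lift} of $\theta$ if its vertices of odd degree are exactly $0$ and $\theta$. For $\theta=0$, we require all degrees to be even. Lifts exist because the graph is connected.

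If $x$ and $x'$ lift distinct vertices $\theta$ and $\theta'$, their symmetric difference contains a path from $\theta$ to $\theta'$. So $\|\theta-\theta'\|_\infty$ is at most the Hamming distance between $x$ and $x'$. The function $u_y(x)=\theta_y$ is therefore $1$-Lipschitz on the set of lifts. Extend it to a $1$-Lipschitz function on $\{0,1\}^n$.

Now take an $\alpha$-accurate $(\eps,\delta)$ noise scheme for these scores. We may assume $\alpha\le\log^2m/\eps$, so that $2bc\le2\alpha+2b<M$. Given $\theta\in\Z_{\ge0}^m$, truncate its entries at $M$, draw a uniformly random lift, and apply the query of the scheme.

Flipping the edge between two adjacent vertices is a bijection between their sets of lifts. So the random lifts of neighbors can be coupled to differ in at most one bit. We obtain an $(\eps,\delta)$ noise scheme on $\Z_{\ge0}^m$ with the same noise and decoder. It satisfies~\eqref{eq:acc}, because $M>2bc$. The proofs in Appendices~\ref{app:pure} and~\ref{app:approx} now apply without change. \qed

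\end{document}
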